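# Comparing Branching Corrections in Discrete Filtering: Universal Bounds and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

A particle filter alternates mutations with branching corrections, and the best correction depends on the problem. We bound how much this choice can matter over a whole run. The filtering model and the horizon are arbitrary, and errors are averaged over observations drawn from the model. We compare one fixed rule, Bernoulli branching outside a window of weights, with any unbiased, non-anticipating competitor that uses the same mutations.

Suppose that the competitor estimates the likelihood with relative error ε, in a loss that is quadratic near zero. The window rule then estimates the likelihood and the filter with error $C(\varepsilon+1/N)$, where $C$ is universal, using on average at most

- $N\log N$ particles, if the competitor branches independently and keeps all relative weights at least $1/N$;
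- $N^{3/2}\log^2N$ particles, if it keeps the same lower bound with arbitrary correlations;
- $N^2\log^2N$ particles, if it merely never lowers a relative weight below $1/N$ by branching.

The first bound is sharp for the window rule, and so are the exponents in the other two. No rule that sees the weights but not the positions can improve the exponent $3/2$.

**AMS Subject Classification:** 65C35, 93E11, 60J85

**Keywords:** Filtering, Branching Algorithms, Resampling, Instance Optimality, Size-Biasing

## 1 Introduction

Crisan, Del Moral and Lyons [5] proved that a particle filter converges under any unbiased branching correction with a suitable variance bound. They pointed out that no method was available for choosing the best correction, and that at a single step the answer depends on the weights and on the test function. We ask whether one correction can compete with the others over a complete run, in every filtering problem.

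Let $(X_k,Y_k)_{0\le k\le n}$ be a signal and an observation process with values in standard Borel spaces, and let $X_{-1}$ be a fixed point. Our only assumption is that the conditional law of $(X_k,Y_k)$ given the past has the form

$$g_k(X_{k-1},x')\,K_k(X_{k-1},dx')\,\nu_k(dy). \tag{1}$$

Here $\nu_k$ is σ-finite. The Markov kernel $K_k$ and the function $g_k\ge0$ may both depend on $(Y_0,\dots,Y_{k-1},y)$. This covers the usual hidden Markov model, signals driven by past observations, and mutations guided by the current observation. The state may contain its own past.

We write $Z_k$ for the density of $Y_{0:k}$ at the observed values, with $Z_{-1}=1$. We write $\widehat\eta_n$ for the law of $X_n$ given $Y=Y_{0:n}$.

Earlier optimality results mostly concern one correction at a time. Bernoulli branching numbers have the smallest variance among independent ones [5, 6]. Fearnhead and Clifford [8] minimise the squared error of the weights. Webber [18] and Li, Wang, Deng and Liu [15] prove optimality properties of sorted resampling. Asymptotic variances of particular schemes are compared in [7, 10], and Hairer and Weare [13] improve on the standard branching of diffusion Monte Carlo.

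For finite populations, upper bounds are known under mixing conditions [3] and under divergence conditions [11]. The latter paper also has a worst-case lower bound. For importance sampling without branching, Chatterjee and Diaconis [4] give two-sided bounds for each problem.

Our main result, Theorem 3.5, is a comparison for each filtering problem, with constants that depend on neither the model nor the horizon. The competitor may be designed for the model and may inspect the positions of the particles. The rule that competes with it is classical. It is the weight window of neutron transport [2], and versions of it appear in [9, 12, 14]. Giving a fixed algorithm more resources than its competitor is an idea from competitive analysis [17].

The proof follows the information that future observations carry about the true state. Mutations add to this information and observations consume it. Every rule pays for the additions. The window rule also pays for consumption, and we bound that payment in terms of the competitor's error.

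The comparison has three limits:

- The competitor is judged by its likelihood estimate. We say nothing about a stable filter run for so long that this estimate has degenerated.
- A rule that deliberately creates very light particles is charged according to the weights it creates, however few particles it has.
- The mutation kernels do not depend on the empirical measure.

Section 2 describes the particle systems and two martingales attached to them. Section 3 proves the comparison theorem. Section 4 applies it to mixing signals and constructs the filtering problems that show sharpness.

The letters $c,C$ denote positive universal constants whose values may change.

## 2 Branching Particle Systems

### 2.1 Description of the model

At time $-1$ there is one particle of weight 1 at $X_{-1}$. For $k=-1,\dots,n-1$ we perform two steps.

1. **Correction $k$.** Each particle is replaced by a finite, possibly empty, family of copies with positive weights. The conditional mean of the total weight of a family equals the weight of its parent. The correction may use $Y_{0:k}$, the history of the system and fresh randomness. An untouched particle counts as its own single copy.
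2. **Mutation $k+1$.** The particles move independently with kernel $K_{k+1}$. A move from $x$ to $x'$ multiplies the weight by $g_{k+1}(x,x')$. Particles of weight zero are discarded.

A choice of corrections is called a *rule*. Let $\Gamma(f)$ be the weighted sum of $f$ over the final particles. Put

$$\Phi(x)=\sqrt{1+x^2}-1,\qquad \varphi(x)=x^2\wedge|x|,$$

so that $c\varphi\le\Phi\le\varphi$. For measurable $f$ with $|f|\le1$, the error of the rule is

$$\mathcal E(f)=E\,\Phi\big(\Gamma(f)/Z_n-\widehat\eta_n(f)\big),\qquad \mathcal E=\mathcal E(1).$$

The expectation is over both the algorithm and the observations. With the convention $0/0=0$, the triangle inequality gives

$$E\big(\Gamma(f)/\Gamma(1)-\widehat\eta_n(f)\big)^2\le C\big(\mathcal E(f)+\mathcal E\big). \tag{2}$$

From now on, weights at time $k$ are divided by $Z_k$. A mutation then multiplies the weight by $\rho_k=g_kZ_{k-1}/Z_k$. Let $L_k$ be the total weight after mutation $k$. Thus $L_{-1}=1$ and $L_n=\Gamma(1)/Z_n$.

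### 2.2 Branching corrections

Let $N\ge5$, and at correction $k$ put $\omega=L_k/N$.

- A rule has **floor $N$** if every copy has weight at least ω.
- It has **resolution $N$** if every copy of a parent of weight $w$ has weight at least $w\wedge\omega$.
- It is **independent** if the families created in a correction are conditionally independent.
- It is **weight-based** if it uses the history of the system only through the weights and the genealogy.

A rule with floor $N$ has resolution $N$, and has at most $N$ particles on average. Multinomial, residual, stratified, systematic and tree-based resampling have floor $N$, whatever the ordering of the particles. The Bernoulli, Poisson and binomial corrections of [5], with total mean $N$, have floor $N$ and are independent.

If any of these is applied only at selected times, for example when the effective sample size is low, the resulting rule has resolution $N$. So does importance sampling with $N$ particles.

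**The window rule with parameter $N$.** Leave a particle untouched if its weight $w$ lies in $[\omega,4\omega]$. Otherwise replace it by $\lfloor w/(2\omega)\rfloor$ or $\lfloor w/(2\omega)\rfloor+1$ copies of weight $2\omega$, the mean number being $w/(2\omega)$. Make these choices independently.

This rule is independent and weight-based, and has floor $N$. It uses only ratios of weights, so it does not require $Z_k$.

### 2.3 Structural properties

Let $R(x,z)=\Phi(x+z)-\Phi(x)-\Phi'(x)z$. Since $|\Phi'|\le1$ and $\Phi''(x)=(1+x^2)^{-3/2}$,

$$0\le R(x,z)\le C\varphi(z),\qquad R(x,z)\ge c\varphi(z)\quad\text{if }|x|\le1. \tag{3}$$

**Lemma 2.1** *Let $M$ be a nonnegative uniformly integrable martingale with $M_0=1$. Let τ be its exit time from $[1/\beta,\beta]$, where $\beta>1$. Then*

$$E\Phi(M_\infty-1)=\sum_tE\,R(M_{t-1}-1,M_t-M_{t-1}), \tag{4}$$

$$E[1+M_\infty;\tau<\infty]=E[1+M_\tau;\tau<\infty]\le C_\beta E\Phi(M_\tau-1)\le C_\beta E\Phi(M_\infty-1). \tag{5}$$

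*For finitely many independent centred variables $\xi_i$,*

$$E\Phi\Big(\sum_i\xi_i\Big)\ge c\Big(1\wedge\sum_iE\varphi(\xi_i)\Big). \tag{6}$$

**Proof:** For (4), telescope and use convergence in $L^1$. For (5), note that $1+x\le C_\beta\Phi(x-1)$ for $x\ge0$ outside the interval, and apply optional stopping and Jensen's inequality.

For (6), consider the partial sums. If they leave $[-1,1]$ with probability at least $1/2$, optional stopping gives a constant lower bound. Otherwise each partial sum lies in $[-1,1]$ with probability at least $1/2$, independently of the next term. Telescope and use (3). ■

Fix $Y$, and define

$$H_n=1,\qquad H_{k-1}(x)=\int K_k(x,dx')\,\rho_k(x,x')H_k(x').$$

Thus $H_k(x)$ is the density of $Y_{k+1:n}$ given $X_k=x$ and $Y_{0:k}$, divided by its density given $Y_{0:k}$ alone. In particular $H_{-1}=1$.

The *influence* of a particle of weight $w$ at position $x$ at time $k$ is $u=wH_k(x)$. A mutation multiplies a positive influence by

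$$r_k=\rho_k(x,x')H_k(x')/H_{k-1}(x),$$

which has mean one under $K_k(x,\cdot)$. Zero influences remain zero.

We divide the run into *moves*. Mutations are revealed one particle at a time. A correction is one move, except that for an independent rule we may choose to reveal it one family at a time. Moves that concern a single particle are called *simple*.

A simple move replaces an influence $u$ by a total influence $ur$, where the factor $r$ has conditional mean one. Its *cost* is the conditional expectation

$$\mathsf c(u,r)=E\big[u(r-1)^2\wedge|r-1|\big]=u^{-1}E\varphi\big(u(r-1)\big)\le2.$$

The cost is known before the move. It increases with $u$, and $\mathsf c(\lambda u,r)\le\lambda\,\mathsf c(u,r)$ for $\lambda\ge1$.

**Proposition 2.2** *For every rule:*

*(a) The total influence $M$, indexed by the moves, is a martingale conditionally on $Y$.*

*(b) The total weight, read before and after each correction, is a martingale when the observations are revealed progressively.*

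*Both start at 1, end at $L_n$ and are uniformly integrable.*

**Proof:** Corrections and mutations preserve the conditional mean of the influence. This gives (a) and $E(L_n|Y)=1$, hence uniform integrability. The same argument with horizon $k$ gives $EL_k=1$.

Given $Y_{0:k}$ and the system up to correction $k$, the next observation has density $Z_{k+1}/Z_k$. By (1), the factor $\rho_{k+1}$ of each particle has conditional mean at most one. The total weight is therefore a supermartingale with constant mean, which proves (b). ■

We now use the size-biasing construction of [16], which is also familiar from particle Markov chain methods [1]. Let $Q$ be the law of the observations, the system and one distinguished final particle. Its density with respect to $P$ times counting measure is the final weight of that particle. The ancestral line of this particle is the *spine*.

**Proposition 2.3** *Under $Q$, given $Y$ and the past of the system and the spine, the law of a simple move of the spine is its original law multiplied by the factor $r$. The observations and the positions of the spine have the law of $(Y,X)$. For any predictable selection of simple moves,*

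$$E\sum\varphi(\Delta M)=E_Q\sum_{\text{spine}}\mathsf c, \tag{7}$$

*where both sums run over the selected moves.*

**Proof:** Given $Y$ and the history, the expected final weight of the descendants of a particle equals its influence. Hence the event that the spine passes through a given current particle has density $u$ on that history. This gives the first assertion and (7).

The spine therefore moves with kernel $r_kK_k$, which is the transition of $X$ given $Y$. The law of $Y$ is unchanged because $E(L_n|Y)=1$. ■

Suppose a rule is defined in terms of $\omega=L_k/N$. Its *clamped version* replaces $L_k$ in this formula by the nearest point of $[1/\beta,\beta]$. This is again a rule, and we use it only in proofs.

**Lemma 2.4** *If $\widetilde{\mathcal E}$ denotes the error of the clamped version, then $\mathcal E(f)\le\widetilde{\mathcal E}(f)+C_\beta\widetilde{\mathcal E}(1)$.*

**Proof:** Couple the two systems so that they agree until the first time τ at which $L_k$ leaves $[1/\beta,\beta]$. On $\{\tau<\infty\}$ the loss is at most $1+L_n$. By Proposition 2.2(b), this event contributes at most $E[1+L_\tau;\tau<\infty]$. That quantity is the same for both systems. Apply (5) to the clamped one. ■

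## 3 Comparison Theorems

### 3.1 The information clock

This subsection concerns the pair $(X,Y)$ alone. We evaluate $H_k,\rho_k,r_k$ along $X$ and put

$$S_k=\sum_{l=0}^k\log\rho_l,\qquad D_k=\max_{-1\le l\le k}S_l-S_k,\qquad V_k=H_ke^{S_k}=\prod_{l=0}^kr_l.$$

Let $F_k=\sigma(X_{0:k},Y_{0:k})$. By (1) and the interpretation of $H_k$ as a density ratio,

$$E(1/\rho_k\,|\,F_{k-1})\le1,\qquad E(1/H_k\,|\,F_k)\le1. \tag{8}$$

Thus $e^{-S}$ is a supermartingale. After any stopping time, $S$ ever falls by $x$ or more below its current value with probability at most $e^{-x}$.

Put $s=\frac14\log2$ and $\sigma_0=-1$. Let $\sigma_{j+1}$ be the first $k\in(\sigma_j,n-1]$ such that $|S_k-S_{\sigma_j}|\ge s$. These times divide $\{-1,\dots,n-1\}$ into $J\ge1$ *cells* $T_j=[\sigma_j,\sigma_{j+1})$, $0\le j<J$. Write

$$S^j=S_{\sigma_j},\qquad D^j=\max_{i\le j}S^i-S^j.$$

For $k\in T_j$ we have $|S_k-S^j|<s$ and $D_k\le D^j+2s$.

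The difficulty of the filtering problem will be measured by

$$A_N=\sum_{k=0}^n\mathsf c(H_{k-1}/N,r_k),\qquad B=\sum_{j<J}\max_{k\in T_j}H_k,\qquad \kappa(N)=E\big[1\wedge(A_N+B/N)\big].$$

The cost in the $k$th term of $A_N$ is computed under $K_k(X_{k-1},\cdot)$ with $Y$ fixed. The index κ does not refer to any rule.

**Lemma 3.1** *Let $J_0=\lceil N\log N\rceil$ and $J'=J\wedge J_0$. Let Λ be the largest number of indices $j<J'$ whose values $S^j$ lie in one interval of length 1. Then*

$$E\,\#\{j:-S^j\in[x,x+1]\}\le C(1\wedge e^{-x})\qquad(x\in\mathbb R), \tag{9}$$

$$E\,\#\{j<J':D^j\ge x\}\le Ce^{-x}EJ'\qquad(x\ge0), \tag{10}$$

$$P(\Lambda>C\log N)\le1/N,\qquad E\,\#\{j<J':H_{\sigma_j}\le1/4\}\le EJ'/4. \tag{11}$$

**Proof:** Suppose $S^j$ lies in an interval $I$ of length $s/2$. The next value lies at or below $S^j-s$ with probability at most $e^{-s}$. Otherwise there is no next value, or it lies at least $s/2$ above $I$. In the last case a return to $I$ has probability at most $e^{-s/2}$.

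Each visit to $I$ is therefore the last with conditional probability at least $(1-e^{-s})(1-e^{-s/2})$. It follows that the number of visits to a unit interval, counted from the first one, has a universal exponential tail.

Multiplying by the probability of a first visit gives (9). The same argument applies conditionally on $F_{\sigma_i}$. Summing over unit intervals, the expected number of $j\ge i$ with $S^j\le S^i-x$ is at most $Ce^{-x}$. Summing over $i<J'$ gives (10).

For the bound on Λ, apply the exponential tail to the visits to $[S^i-1,S^i+1]$ from index $i$ onwards, and take a union bound over $i<J_0$. The last assertion follows from (8) and Markov's inequality at each $\sigma_j$. ■

### 3.2 The error of the window rule

**Proposition 3.2** *The window rule with parameter $N$ satisfies $\mathcal E(f)\le C\kappa(N)$ for all $|f|\le1$.*

**Proof:** By Lemma 2.4 it suffices to treat the clamped version with $\beta=2^{1/4}$. Make every move simple.

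*Step 1: the cost of the spine.* After a correction all weights are at most $5/N$. Hence the mutations of the spine cost at most $5A_N$.

A Bernoulli branching number has variance at most its mean. A branching of the spine at time $k$ therefore costs at most $2\omega H_k\le3H_k/N$.

Just after a branching the weight is $2\omega$. Since ω varies by a factor of at most $\sqrt2$, the value of $S$ must change by more than $2s$ before the next branching. So each cell contains at most one branching of the spine, and

$$\sum_{\text{spine}}\mathsf c\le5A_N+3B/N. \tag{12}$$

The influence $v_k$ of the spine just after correction $k$ also satisfies $\max_kv_k\le5B/N$.

*Step 2: truncation.* Let $f_k(x)=E(f(X_n)\,|\,X_k=x,Y)$. The sum of $uf_k$ over the particles is a martingale that runs from $\widehat\eta_n(f)$ to $\Gamma(f)/Z_n$. Define costs $\mathsf c^f\le2$ from its increments, as $\mathsf c$ was defined from those of $M$. Then (7) holds for this martingale too.

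Declare a line of descent *cut* once its accumulated cost $\mathsf c^f$ exceeds 1. The increments from moves of lines not yet cut form a martingale. By (3) and (7), its expected Φ-loss is at most $CE_Q[1\wedge\sum\mathsf c^f]$.

The other increments add up to the final value of the cut lines minus their value when they were cut. Each of these two terms has $L^1$ norm at most $Q(\text{the spine is cut})$. Since Φ is 1-Lipschitz,

$$\widetilde{\mathcal E}(f)\le CE_Q\Big[1\wedge\sum_{\text{spine}}\mathsf c^f\Big]. \tag{13}$$

*Step 3: removing $f$.* For a correction, $\mathsf c^f\le\mathsf c$. For a mutation put $\Delta_k=f_k-f_{k-1}$, so that

$$r_kf_k-f_{k-1}=(r_k-1)f_k+\Delta_k.$$

Under the mutation kernel, $E\Delta_k^2\le2E(r_k\Delta_k^2)+4P(r_k<1/2)$. When $u\le1$ we also have $uP(r_k<1/2)\le4\mathsf c$. Hence, for $u\le1$,

$$\mathsf c^f\le C\mathsf c+Cu\,E_Q(\Delta_k^2\,|\,\text{past}).$$

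Put $U_k=1\wedge\max_{l<k}v_l$ and $U_{-1}=0$. Along the spine, $f_k$ is a martingale bounded by 1. Therefore

$$E_Q\sum_kU_k\Delta_k^2=\sum_lE_Q\Big[(U_l-U_{l-1})\sum_{k\ge l}\Delta_k^2\Big]\le E_QU_n.$$

If some $v_l$ exceeds 1, then $U_n=1$. The right side of (13) is thus at most $CE_Q[1\wedge\sum\mathsf c]+CE_QU_n$. Step 1 bounds this by $C\kappa(N)$. ■

### 3.3 What every rule must pay

Fix a rule and a division of its run into moves. Let $G$ be the event that both $M$ and $L$ stay in $[1/2,2]$. By (5),

$$Q(G^c)\le C\mathcal E. \tag{14}$$

We define *breaks* along the spine. Since the last break, or since the start, keep track of

- the product $p$ of its mutation factors;
- the product $p'$ of the factors of its simple corrections, equal to 1 if there are none;
- the least influence $m$ that it had just before a simple move.

A break occurs when $p$ or $p'$ leaves $(1/2,2)$. At the $i$th break we record $a_i=m\max(1,p,p')$ and restart all three quantities.

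**Lemma 3.3** *For every rule,*

$$E_Q\Big[1\wedge\sum_{\text{spine}}\mathsf c\Big]+E_Q\Big[1\wedge\sum_{i\ge1}a_i\Big]\le C\mathcal E.$$

**Proof:** Select the simple moves that begin before $M$ leaves $[1/2,2]$. By (3), (4) and (7), their total cost along the spine has $Q$-mean at most $C\mathcal E$. Together with (14), this bounds the first term.

For the second term put

$$\psi(m,z)=\frac{\Phi(m(z-1))}{mz}.$$

This vanishes at $z=1$ and, by convexity, increases with $m$. Consider the potential $\psi(m,p)+\psi(m,p')$.

At a simple move we first replace $m$ by $m\wedge u$, which cannot increase the potential. Then one of the products, say $z\in(1/2,2)$, is multiplied by $r$. By Proposition 2.3 and (3),

$$E_Q\psi(m,zr)\le\frac{E\Phi(m(zr-1))}{mz}\le\psi(m,z)+C\,\mathsf c(mz,r)\le\psi(m,z)+C\,\mathsf c(u,r).$$

At the $i$th break one product is at least 2 or at most $1/2$. The potential is then at least $c(1\wedge a_i)$, and it is reset to zero. Summing over the selected moves gives

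$$E_Q\Big[1_G\sum_i(1\wedge a_i)\Big]\le C\mathcal E.$$

Use (14) once more. ■

**Proposition 3.4** *Suppose that a rule and a number $N'$ satisfy one of the following conditions.*

*(i) The rule is independent with floor $N$, and $N'\ge N\log N$.*

*(ii) The rule has floor $N$, and $N'\ge N^{3/2}\log^2N$.*

*(iii) The rule has resolution $N$, and $N'\ge N^2\log^2N$.*

*Then $\kappa(N')\le C\delta$, where $\delta=\mathcal E+1/N$.*

**Proof:** By Proposition 2.3 we may compute κ along the spine under $Q$. Since the integrand is at most 1, we may discard events of probability at most $C\delta$. We first discard $G^c$ and $\{\Lambda>C\log N\}$.

Put $a_0=1/N$ and $a=\sum_{i\ge0}a_i$. By Lemma 3.3, $E_Q(1\wedge a)\le C\delta$.

*Step 1: stretches.* Say that time $k$ belongs to *stretch $i$* if exactly $i$ breaks have occurred by the end of correction $k$. Within a stretch, $V$ varies by a factor of at most 4. In stretch 0 we have $V\le2$.

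Recall that $e^{S_k}=V_k/H_k$. For any $x>0$, the times of one stretch with $H_k\in(x/2,x]$ therefore have their values $S_k$ in an interval of length $\log8$. Hence

$$\text{these times meet at most }C\log N\text{ of the first }J'\text{ cells.} \tag{15}$$

Consider those of the first $J'$ cells whose maximum of $H$ is attained in a given stretch. Summing (15) over dyadic $x$ shows that

$$\text{they contribute at most }C\log N\cdot\max_{\text{stretch}}H\text{ to }B. \tag{16}$$

*Step 2: a bound on $H$.* Until Step 6, only mutations are treated as simple moves. In all three cases the rule has resolution $N$. The weight $w_k$ of the spine after correction $k$ therefore satisfies

$$w_k\ge(w_{k-1}\rho_k)\wedge\frac1{2N}.$$

By induction $w_k\ge e^{-D_k}/(2N)$. Its influence thus satisfies

$$v_k\ge\frac{H_ke^{-D_k}}{2N}=\frac{V_k}{2N}\exp\Big(-\max_{l\le k}S_l\Big). \tag{17}$$

Let $k$ lie in stretch $i\ge1$. The minimum recorded at break $i$ is $v_l$ for some $l<k$ in stretch $i-1$, and $V_k\le4V_la_i/v_l$. Applying (17) at time $l$ gives

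$$H_k\le8Na_i\,e^{D_k}. \tag{18}$$

This also holds in stretch 0.

If the rule has floor $N$, then in addition

$$H_k\le2Nv_k\le4N, \tag{19}$$

because $v_k\le M\le2$.

*Step 3: the number of cells.* Choose a universal $x_0$ such that the right side of (10) is at most $EJ'/4$. By (10) and (11), the expected number of $j<J'$ with both $D^j<x_0$ and $H_{\sigma_j}>1/4$ is at least $EJ'/2$.

Outside the discarded events, such a time $\sigma_j$ in stretch $i$ satisfies $1/4<H_{\sigma_j}\le CNa_i$, by (18). This range, when nonempty, is covered by at most $CNa_i$ dyadic intervals. By (15) there are at most $CJ_0a$ such indices in total. There are never more than $J_0$. Therefore

$$EJ'\le CJ_0\delta. \tag{20}$$

In particular $Q(J\ge J_0)\le C\delta$. We discard this event, so that $J'=J$.

*Step 4: case (iii).* By (10) and (20), we may discard the event that $e^{D^j}\ge J_0$ for some $j<J'$. Then (17) gives $H_k/N'\le Cv_k$, so $A_{N'}\le C\sum\mathsf c$. By (16) and (18),

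$$B\le CNJ_0\,a\log N\le CN'a.$$

Lemma 3.3 completes this case.

*Step 5: case (ii).* By (19), $A_{N'}\le2\sum\mathsf c$. It remains to bound $B$.

In a stretch with $a_i\ge N^{-1/2}$, (19) gives $H\le4N^{3/2}a_i$. By (16), these stretches contribute at most $CN^{3/2}a\log N$ to $B$.

If the maximum in cell $j$ is attained in any other stretch, then (18) and (19) bound it by $C\sqrt N\,(e^{D^j}\wedge\sqrt N)$. Integrating (10) and using (20),

$$E\sum_{j<J'}\big(e^{D^j}\wedge\sqrt N\big)\le C\log N\cdot EJ'\le C\delta N\log^2N.$$

Hence $E(1\wedge B/N')\le C\delta$.

*Step 6: case (i).* The bound on $A_{N'}$ is as in Step 5. Now make the corrections simple as well. Redefine $G$, the breaks and the stretches accordingly, and discard the new $G^c$. Step 1 and Lemma 3.3 still apply, and (20) does not involve the breaks.

Every move now multiplies the influence of the spine by at most its factor. Just after break $i$ the influence is therefore at most $4mpp'\le8a_i$. Throughout stretch $i$ it is at most $32a_i$. By (19), $H\le64Na_i$ in that stretch. By (16), the stretches $i\ge1$ contribute at most $CNa\log N$ to $B$.

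In stretch 0 we have $H_k\le4N\wedge2e^{-S_k}$. By (9), the mean contribution of this stretch is at most

$$C\sum_{x\in\mathbb Z}(N\wedge e^x)(1\wedge e^{-x})\le C\log N.$$

Dividing by $N'\ge N\log N$ finishes the proof. ■

Propositions 3.2 and 3.4, together with (2), give the main result.

**Theorem 3.5** *Consider any filtering problem of the form (1), with any horizon. Let a rule with likelihood error $\mathcal E$ and a number $N'$ satisfy (i), (ii) or (iii) of Proposition 3.4, where $N\ge5$. Denote by $\Gamma'$ and $\mathcal E'$ the output and the error of the window rule with parameter $N'$. Then, for all $|f|\le1$,*

$$\mathcal E'(f)+E\Big(\frac{\Gamma'(f)}{\Gamma'(1)}-\widehat\eta_n(f)\Big)^2\le C\Big(\mathcal E+\frac1N\Big),$$

*where $C$ is universal.*

**Corollary 3.6** *Let $\mathcal E^*(N)$ be the infimum of $\mathcal E$ over independent rules with floor $N$. Then*

$$c\,\kappa(N\log N)\le\mathcal E^*(N)+1/N\le C\kappa(N).$$

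*The window rule with the same parameter $N$ has error at most $C\log N\,(\mathcal E^*(N)+1/N)$.*

**Proof:** Use Propositions 3.2 and 3.4, the bound $\kappa(N)\ge1/N$, and the fact that $N\kappa(N)$ increases with $N$. ■

## 4 Application to the Nonlinear Filtering Problem

In this section $K_k$ is the transition of the signal and $g_k=g_k(x')$ is the density of the observation. Under the usual strong mixing condition, correlations gain at most a logarithm times the mixing ratio.

**Corollary 4.1** *Suppose that $K_k(x,\cdot)\le\lambda K_k(z,\cdot)$ for all $k,x,z$. Then the conclusion of Theorem 3.5 holds for every rule with floor $N$ as soon as $N'\ge\lambda N\log N$.*

**Proof:** We have $H_k(x)\le\lambda H_k(z)$, and $H_k$ has mean one under the filter at time $k$. Thus $H_k\le\lambda$ and $B\le\lambda J$. Now use (20) for $B$, and (19) with Lemma 3.3 for $A_{N'}$. ■

Without mixing, correlations can gain a power of $N$. The following model shows this.

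**Example.** Fix an integer $T\ge3$. The signal is either *active* or *frozen*.

In round $j$, an active signal draws a fair bit and an independent mark, uniform on $\{1,\dots,T\}$. The observation equals the bit with probability $1-1/T$. If they disagree, the signal freezes with the *label* $(j,\text{mark})$. A frozen signal keeps its label and produces fair bits as observations.

An *episode* consists of at most $T$ rounds, followed by an observation that displays the label or the word "active". The signal then becomes active again.

Call "active" and the labels the *classes*. The observations in the rounds are independent fair bits. Once round $j$ has been observed, each label from that round has filter probability $p_j/T$, where

$$p_j=\frac1T\Big(1-\frac1T\Big)^{j-1}\ge\frac1{3T}.$$

The active class has filter probability at least $1/4$ throughout the rounds.

Given all the observations, exactly one class is possible at each time. The function $H$ is the reciprocal of the filter probability on that class, and zero elsewhere. In a round, the mutation factor of an active particle has variance 1 if the signal stays active, and $2T-1$ if it freezes. All other mutation factors equal 1.

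**Theorem 4.2** *Consider $T$ episodes of $T$ rounds each.*

*(a) For every $N\ge12T^2$ there is a rule with floor $N$ such that $\mathcal E\le CT^2/N$.*

*(b) Every weight-based rule with at most $N'$ particles on average after each correction has $\mathcal E\ge c\,(1\wedge T^3/N')$. No condition on its weights or correlations is needed.*

**Proof:** (a) Let a class have total weight $w$. If $w\ge\omega$, replace it by $\lfloor w/\omega\rfloor$ draws, chosen within the class in proportion to weight, and share $w$ equally among them. If $w<\omega$, keep one such draw, of weight ω, with probability $w/\omega$. This rule is unbiased, and all its weights lie in $[\omega,2\omega]$.

Clamp the rule with $\beta=2$. Read $M$ after whole steps, and let τ be its exit time from $[1/2,2]$. Before τ, the only class with positive influence has weight

$$M/H\ge\frac1{6T^2}\ge\omega.$$

So the corrections leave $M$ unchanged.

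Active particles have influence at most $16/N$. Before τ, a mutation step therefore adds conditional variance at most $32\operatorname{Var}(r_k)/N$. The variances $\operatorname{Var}(r_k)$ sum to at most $3T$ in each episode. Hence $E(M_\tau-1)^2\le CT^2/N$. Apply (5) and Lemma 2.4.

(b) Condition on the observations, the weights and the genealogy just before a display. The weights reveal which particles froze in which round. Group the frozen particles into *clans*, according to their ancestor at the time of freezing.

The marks have not yet affected any weight. The marks of the clans are therefore independent and uniform, and independent of the display.

Suppose the current total weight $L$ lies in $[1/2,2]$. Let $n_j$ be the number of particles frozen in round $j$. Given that a label from round $j$ is displayed, the new total weight has the form

$$L^+=\sum_bz_b\,T\chi_b.$$

Here $b$ runs over the clans of that round, $z_b$ is the weight of the clan divided by $p_j$, and the $\chi_b$ are independent Bernoulli variables of mean $1/T$.

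If $\sum_bz_b<1/4$, Jensen's inequality gives $E\Phi(L^+-L)\ge c$. Otherwise, convexity gives

$$\sum_bE\varphi\big(z_b(T\chi_b-1)\big)\ge\frac cT\sum_b\Phi(Tz_b)\ge\frac{cn_j}T\,\Phi\Big(\frac T{4n_j}\Big)\ge c\Big(1\wedge\frac T{n_j}\Big).$$

Also $E\Phi(L^+-EL^+)\le4E\Phi(L^+-L)$, by Jensen's inequality and $\Phi(x+y)\le2\Phi(x)+2\Phi(y)$. Using (6), we obtain in both cases

$$E\varphi(L^+-L)\ge c\,(1\wedge T/n_j).$$

If there are at most $4N'$ particles, at least half of the rounds have $n_j\le8N'/T$. Averaging over the display then gives the lower bound $c\,(1\wedge T^2/N')$.

We may assume that $\mathcal E$ is below a small universal constant. By (5) and Markov's inequality, the conditions on $L$ and on the population then hold together with probability at least $1/4$. Apply (3) and (4) to the martingale of Proposition 2.2(b), and sum over the $T$ displays. ■

*Remark 4.3.* Whatever constant is allowed in Theorem 3.5, take $N=\lambda T^2$ with λ large and fixed. A weight-based rule then needs at least $(N/\lambda)^{3/2}$ particles to satisfy the comparison. So the window rule has the best possible exponent, among all weight-based rules, against competitors with floor $N$.

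The other two bounds cannot be improved for the window rule, apart from the logarithms in (iii).

**Proposition 4.4** *For one episode of one round, importance sampling with $N$ particles has $\mathcal E\le3/N$. Every rule with floor $N'<T^2/4$ has $\mathcal E\ge c/T$.*

**Proof:** Averaged over the observations, the variance of $r_0$ is at most $1+(2T-1)/T\le3$. This gives the first claim.

With probability $1/T$ the signal freezes, and then $H_0=T^2$. By (19), this is impossible on $G$ for a rule with floor $N'<T^2/4$. Apply (14). ■

Taking $T$ to be a small multiple of $N$ shows that the exponent 2 in (iii) is needed.

**Proposition 4.5** *For every large $N$ there is a filtering problem in which an independent rule with floor $N$ has $\mathcal E\le C/N$, while the window rule with parameter $N'$ has error at least $c\,\big(N^{-1/2}\wedge(\log N)/N'\big)$.*

**Proof:** Let ℓ be the largest integer such that $q=0.0099^\ell\ge N^{-1/2}$, and put $m=\lceil1/q\rceil$. The signal is constant in time. It consists of a fair bit and an independent mark, uniform on $\{1,\dots,m\}$.

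For up to $2\ell$ steps, as long as the record so far is an initial segment of $0,1,0,1,\dots$, the next observation equals the bit with probability 0.99. Once the pattern is broken, all further observations are uninformative. The pattern lasts $2\ell$ steps with probability $q$, and in that case a final observation displays the mark.

The competitor starts with $\lfloor N/10^4\rfloor$ equal particles and never branches again. Before the display, the ratio of any two weights is at most $99^2$, so the rule has floor $N$. Its only random factor is $r_0$. This is at most $m$ if the pattern is completed and at most 2 otherwise. Hence $\mathcal E\le C(1+qm)/N\le C/N$.

For the window rule, consider the event that the pattern is completed and the bit is 1. It has probability $q/2$. At each of the ℓ observations equal to 0, we have $\rho_k=0.02$ and $H_k\ge m$.

On $G$, the weight of the spine is then at most $0.32\,\omega$. It therefore branches with mean number of copies at most 0.16. This move costs at least $c(1\wedge\omega H_k)\ge c(1\wedge m/N')$. Lemma 3.3 and (14) give

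$$\mathcal E'\ge cq\,(1\wedge\ell m/N')\ge c\,(q\wedge\ell/N').$$

Since $\ell\ge c\log N$, the claim follows. ■
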